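\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{How Many Sample Paths Does Online Service Caching and Routing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Hou, Mai and Benmohamed obtain sublinear regret for fractional service caching and routing, and implement their solution by drawing one of $K$ sample paths. This paper determines, up to logarithmic factors, the regret per time slot that $K$ deterministic sample paths can achieve. With $N$ services, cache size $Z$ and total arrival rate at most $W$, the answer depends on a parameter $q$ of order $\min\{W,N/Z\}$. Assume a smooth queueing latency such as $M/M/1$, equal forwarding latencies, real-valued arrival rates, and $2\le q\le K\le q^{Z-1}/8$. Then every policy whose cache takes at most $K$ values, given the past requests, has regret $\tilde\Omega(T\sqrt{q/K})$ over a long horizon $T$. This holds even with free installation and unlimited computation. Conversely, a computationally inefficient policy with $K$ equally likely deterministic paths has regret $\tilde O(T\sqrt{q/K})$ plus a term that grows as $\sqrt T$, installation included. Without queueing, the linear term is only $O(TW\log K/K)$.
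\end{abstract}

\section{Introduction}

An edge server can host few services and can process only a limited load before its queue becomes slow. Fan \textit{et al.} \cite{fan21} model both limits, together with installation costs and unknown arrivals. Their algorithm OCR has regret $O(\sqrt T)$ but caches fractions of services. To cache whole services, their algorithm ROCR maintains $K$ integral caches, called sample paths, and follows one drawn at random. They bound its installation cost but not its regret. The same device is used in \cite{fan23}.

Choosing $K$ raises two difficulties. First, queueing makes latency depend on which services are cached \emph{together}, so correct caching probabilities are not enough. Second, the sample paths must follow a changing distribution without being rebuilt in every slot.

Most earlier work avoids the first difficulty or uses unlimited randomness. In \cite{paschos,sinha}, costs are linear in the cache. Only marginals then matter, and systematic sampling \cite{madow} matches them with $O(N)$ caches. Si Salem \textit{et al.} \cite{salem} handle sums of truncated linear functions, but compete with only a $1-1/e$ fraction of the optimum. The experts algorithm of \cite{geulen}, run on all caches, has regret $O(\sqrt T)$ but spreads over all $\binom NZ$ of them. Cosson and Massouli\'e \cite{cosson} show that $n^2/\epsilon$ deterministic paths preserve competitive ratios up to $1+\epsilon$ in task systems with $n$ states. Here $n=\binom NZ$.

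There are also static results. Supports of size proportional to $1/\epsilon^2$ approximate mixed strategies in general games \cite{althofer,lipton}. Lower bounds of nearly this order are known for two-sided approximation of sums of absolute values of linear forms \cite{blm,lww}. They do not directly give regret bounds, because a policy is hurt only by errors of one sign and chooses its own distribution.

In this paper, we show that the best regret per slot with $K$ sample paths is
\[
\tilde\Theta\Big(\sqrt{\min\{W,N/Z\}/K}\Big).
\]
The tilde hides powers of $\log(NK)$ and constants that depend on the latencies. The lower bound assumes a smooth computation latency, equal forwarding latencies and real-valued rates. It holds until $K$ is exponential in $Z$, and it uses the popularity benchmark of \cite{fan21}. The upper bound allows all latencies of \cite{fan21} and competes with the best fixed cache. To our knowledge, neither bound was known.

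The lower bound concerns the total randomness of a policy. It covers every deterministic way of updating $K$ sample paths, including ROCR with the seed of its updates fixed. It does not cover policies that reach more than $K$ caches by using further private coins.

Our proof uses the point at which the edge server saturates to turn parity functions into request patterns. That a nonsmooth kernel retains high frequencies is also the idea behind \cite{blm,lww}. We then apply the Bohnenblust--Hille inequality with polynomial constants \cite{bps}, as Montanaro \cite{montanaro} did for multiplayer games. For the upper bound, we replace a few cached services by random ones before sampling, and we rebuild groups of paths on different timescales.

Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents and analyzes the algorithm. Section~\ref{sec:end} concludes.

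\section{System Model}
\label{sec:model}

\subsection{Service Caching and Processing}

We use the model of \cite{fan21} with integral caches. There are $N\ge2$ services, and a \emph{cache} is a set of at most $Z\le N$ of them. In slot $t$, the server chooses a cache $S_t$ and then observes real arrival rates $\Lambda_t=(\lambda_{n,t})_n\ge0$ with $\sum_n\lambda_{n,t}\le W$. For a vector $a$, write $a(S)=\sum_{n\in S}a_n$.

A forwarded request for service $n$ has latency $d_n\ge C(0)$. If load $s$ is processed at the edge, each processed request has latency $C(s)$. The function $C$ is nonnegative, convex, nondecreasing, differentiable and unbounded. It may have a pole, as in the $M/M/1$ latency $1/(\phi-s)$. Let $\Phi(s)=sC(s)$. Under optimal routing, the latency cost is $G_t(S)=\sum_n\lambda_{n,t}d_n-F_{\Lambda_t}(S)$, where
\[
F_\Lambda(S)=\max_{0\le z_n\le\lambda_n}\Big\{\sum_{n\in S}z_nd_n-\Phi\big(z(S)\big)\Big\}
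\]
is the \emph{saving} of $S$.

Let $d=\max_nd_n$ and assume $d>C(0)$, since otherwise caching is useless. Define the \emph{saturation load} $s^*$ by $\Phi'(s^*)=d$, and let $B=ds^*-\Phi(s^*)$. We have $C'(s^*)>0$, because otherwise $C$ is constant on $[0,s^*]$ and $\Phi'(s^*)=C(0)$.

Let $b(u)$ be the length of $\{s\ge0:\Phi'(s)\le u\}$. Optimal routing serves requests in decreasing order of $d_n$ while $d_n$ exceeds the marginal cost $\Phi'$. The saving is the area between these two monotone curves. Slicing this area horizontally gives
\begin{equation}
F_\Lambda(S)=\int_0^d\min\Big\{b(u),\sum_{n\in S:\,d_n>u}\lambda_n\Big\}\,du.
\label{eq:slice}
\end{equation}
Likewise $\int_0^db(u)\,du=B$, so $0\le F_\Lambda\le B$.

\subsection{Cost and Problem Formulation}

Installing a service costs $\beta\ge0$, and $S_0=\emptyset$. The benchmark $S^o$ of \cite{fan21} holds the $Z$ services with the largest $d_n\sum_t\lambda_{n,t}$. For a request sequence fixed in advance,
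\[
Reg=\E\sum_{t=1}^T\big(G_t(S_t)-G_t(S^o)+\beta|S_t\setminus S_{t-1}|\big).
\]
Let $Reg^*\ge Reg$ be the same quantity with $S^o$ replaced by the best fixed cache. Policies may know $T$.

A \emph{$K$-path policy} draws one of at most $K$ deterministic online rules uniformly and follows it. A randomized policy is \emph{$K$-sparse} if, for every $t$ and every request history, $S_t$ takes at most $K$ values. Their probabilities may be unequal and may change over time. Every $K$-path policy is $K$-sparse, and so is every policy that uses at most $\log_2K$ random bits. We prove the lower bound for $K$-sparse policies and $Reg$, and the upper bound for $K$-path policies and $Reg^*$.

\section{Lower Bound}
\label{sec:lower}

Throughout this section, $d_n=d$ for all $n$, and $C$ is three times continuously differentiable on $[0,s^*]$. Constants depend only on $C$ and $d$. Let
\[
q=\Big\lfloor\min\Big\{\frac W{2s^*},\frac NZ\Big\}\Big\rfloor,\qquad m=\lceil\log_q(8K)\rceil,
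\]
and assume $2\le q\le K\le q^{Z-1}/8$. Then $2\le m\le Z-1$.

The saving is now $B-\ell(\Lambda(S))$. Here the \emph{loss} is $\ell(s)=B-ds+\Phi(s)$ for $s\le s^*$, and $\ell(s)=0$ for $s\ge s^*$.

\subsection{Parities of Sparse Distributions}

We first show that a distribution with small support has a biased parity. We use the real Bohnenblust--Hille inequality in the following form \cite[Sec.~3]{bps}. There is an absolute constant $\kappa$ such that, for all $k\ge1$, all real arrays $(c_x)_{x\in[q]^k}$ and $p=2k/(k+1)$,
\begin{equation}
\|c\|_p\le\kappa\sqrt k\max_{\sigma_1,\dots,\sigma_k\in\{\pm1\}^q}\Big|\sum_xc_x\prod_{i=1}^k\sigma_i(x_i)\Big|.
\label{eq:bh}
\end{equation}
We also use Khintchine's inequality $\E|\langle c,\sigma\rangle|\ge\|c\|_2/\sqrt2$ for uniform random signs $\sigma$ \cite{szarek}.

\begin{lemma}\label{lem:parity}
Let $P$ be a distribution on at most $K$ points of $[q]^m$, and let $D(x)=P(x)-q^{-m}$. Then
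\[
\|D\|:=\max_{\sigma_1,\dots,\sigma_m}\Big|\sum_xD(x)\prod_{i=1}^m\sigma_i(x_i)\Big|\ge\frac{\sqrt{q/K}}{32\kappa\sqrt m}.
\]
\end{lemma}

\begin{IEEEproof}
Let $k=m-1$ and $h=2K/q^k$. The choice of $m$ gives $1/4<h\le q/4$. Let $\sigma_m$ be the all-ones vector with probability $1/2$, and uniformly random otherwise. For $x\in[q]^k$, put $c_x=\sum_yD(x,y)\sigma_m(y)$.

At least half of the fibers $\{x\}\times[q]$ contain at most $h$ support points. Consider such a fiber. If its mass is at most $q^{-k}/2$, the all-ones vector gives $|c_x|\ge q^{-k}/2$. Otherwise, the sum of $D$ over its support points is at least $q^{-k}/2-hq^{-m}\ge q^{-k}/4$. Hence $\|D(x,\cdot)\|_2\ge q^{-k}/(4\sqrt h)$, and Khintchine's inequality applies. In both cases,
\[
\E|c_x|\ge\frac{q^{-k}}{8\sqrt{2h}}=\frac{q^{-k/2}}{16\sqrt K}.
\]
By \eqref{eq:bh}, $\|c\|_p\le\kappa\sqrt m\|D\|$ for every $\sigma_m$. Since $\E|c_x|^p\ge(\E|c_x|)^p$ and $k/p=(k+1)/2$,
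\[
\kappa\sqrt m\,\|D\|\ge\Big(\frac{q^k}2\Big)^{1/p}\frac{q^{-k/2}}{16\sqrt K}\ge\frac{\sqrt{q/K}}{32}.
\]
This proves the lemma.
\end{IEEEproof}

\subsection{From Parities to Requests}

Fix disjoint groups $V_1,\dots,V_Z$ of $q$ services each. A \emph{transversal} is a cache with one service from every group. Given a distribution $\mu$ on caches, the \emph{excess} of $\Lambda$ is the expected loss under $\mu$ minus the expected loss of a uniform transversal. Let
\[
\alpha_i=\mu(S\cap V_i=\emptyset),\qquad\delta_i=\mu(|S\cap V_i|\ne1).
\]
A cache misses at least as many groups as it meets more than once. Therefore
\begin{equation}
\textstyle\sum_i\delta_i\le2\sum_i\alpha_i.
\label{eq:defect}
\end{equation}

\begin{lemma}\label{lem:test}
There is a constant $c_1\in(0,B]$ with the following property. Let $\mu$ have at most $K$ support points, and let $I$ be a set of $m+1$ groups. Then some $\Lambda$ supported on these groups, with each rate at most $s^*$ and total rate at most $W$, has excess at least
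\[
c_1m^{-7/2}\sqrt{q/K}-B\sum_{i\in I}\delta_i.
\]
\end{lemma}

\begin{IEEEproof}
Number the groups of $I$ as $0,\dots,m$ and identify each with $[q]$. Let $\theta=s^*/m$. For $z\in[0,s^*]$ and signs $\sigma=(\sigma_1,\dots,\sigma_m)$, define $\Lambda^{z,\sigma}$ as follows. Every service of group $0$ has rate $z$. Service $y$ of group $i\ge1$ has rate $\theta$ if $\sigma_i(y)=-1$. All other rates are zero. The total rate is at most $2qs^*\le W$.

A cache with exactly one service in each group of $I$ determines a point $x\in[q]^m$. Its load is $z+\theta j$, where $j=|\{i:\sigma_i(x_i)=-1\}|$. Map all other caches to a fixed point, and let $P$ be the image of $\mu$. With $D$ as in Lemma~\ref{lem:parity}, put
\[
\Delta(z,\sigma)=\sum_xD(x)\,\ell(z+\theta j).
\]
The excess of $\Lambda^{z,\sigma}$ is at least $\Delta(z,\sigma)-B\sum_{i\in I}\delta_i$.

We next write a parity as a combination of losses. Let $L(r)=\ell(s^*-r)$, which vanishes for $r\le0$. On $[0,s^*]$, $L$ is three times continuously differentiable, $L(0)=L'(0)=0$, and $L''(0)=\Phi''(s^*)\ge2C'(s^*)>0$. Let $g(r)=\sin^4(\pi r/(2\theta))$. The Volterra equation
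\[
L''(0)\nu(r)+\int_0^rL'''(r-z)\nu(z)\,dz=g'''(r)
\]
has a continuous solution on $[0,s^*]$. Gronwall's inequality gives $\|\nu\|_\infty=O(\|g'''\|_\infty)$, so $\|\nu\|_1=O(m^3)$.

The functions $g(r)$ and $\int_0^rL(r-z)\nu(z)\,dz$ have the same third derivative. Both vanish at $0$ along with their first two derivatives. Hence they are equal. Taking $r=\theta(m-j)$ yields
\[
\int_0^{s^*}\!\ell(z+\theta j)\nu(z)\,dz=\frac{1-(-1)^m\prod_i\sigma_i(x_i)}2.
\]

It remains to obtain the right sign. Take signs that attain $\|D\|$, and negate each vector $\sigma_i$ independently with probability $1/2$. Since $\sum_xD(x)=0$, every outcome satisfies $|\int\Delta(z,\sigma)\nu(z)\,dz|=\|D\|/2$. So some $z$ has $\E|\Delta(z,\sigma)|\ge\|D\|/(2\|\nu\|_1)$.

For every $x$, the count $j$ has the same binomial distribution, so $\E\Delta(z,\sigma)=0$. Some outcome therefore has $\Delta(z,\sigma)\ge\|D\|/(4\|\nu\|_1)$. Lemma~\ref{lem:parity} completes the proof.
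\end{IEEEproof}

\subsection{The Request Sequence}

If the policy often misses a group, we request that group. Otherwise we apply Lemma~\ref{lem:test}. We also spread the requests over the groups, so that a good transversal can later be made the most popular cache.

Algorithm~\ref{alg:adv} uses an integer $\tau\ge1$, chosen below, and
\[
\epsilon=\frac{c_1m^{-7/2}\sqrt{q/K}}{B(8m+9)}<1.
\]
It reads only the distribution of $S_t$, which is determined by past requests. The whole sequence can thus be fixed in advance.

\begin{algorithm}
\caption{Requests against a $K$-sparse policy}
\label{alg:adv}
\begin{algorithmic}[1]
\STATE $u_i\gets0$ and $v_i\gets0$ for every group $i$
\WHILE{the total excess so far is below $B\epsilon\tau Z$}
\STATE Compute all $\alpha_i,\delta_i$ for the next slot; $l_i\gets\lfloor u_i/\tau\rfloor$
\IF{$\alpha_i\ge\epsilon2^{l_i}$ for some $i$}
\STATE Request each service of $V_i$ at rate $s^*$; $u_i\gets u_i+1$
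\ELSE
\STATE Let $I$ be the $m+1$ groups with the smallest scores $\delta_i/(4\epsilon)+v_i/((m+1)\tau)$
\STATE Issue the requests of Lemma~\ref{lem:test}; $v_i\gets v_i+1$ for $i\in I$
\ENDIF
\ENDWHILE
\STATE Let $S^*$ be a transversal with the least loss so far
\STATE In all remaining slots, request each service of $S^*$ at rate $W/Z$, and no others
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
Let $d_n=d>C(0)$ for all $n$, and let $C$ be three times continuously differentiable on $[0,s^*]$. There is $c=c(C,d)>0$ such that the following holds. If $2\le q\le K\le q^{Z-1}/8$ and $T\ge m^2Z/c$, then for every $\beta\ge0$ and every $K$-sparse policy, some request sequence gives
\[
Reg\ge c\,m^{-7}\,T\sqrt{q/K}.
\]
\end{theorem}

\begin{IEEEproof}
We show by induction that every slot of the loop has excess at least $B\epsilon$. In line 5, transversals have no loss, so the excess is $B\alpha_i\ge B\epsilon2^{l_i}$.

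Now consider line 8. Earlier executions of line 5 contributed at least $B\epsilon\tau\sum_i(2^{l_i}-1)$, and all earlier excesses are positive. As the loop is still running, $\sum_i2^{l_i}<2Z$. The test in line 4 failed, so $\sum_i\alpha_i<2\epsilon Z$, and \eqref{eq:defect} gives $\sum_i\delta_i<4\epsilon Z$. Fewer than $\tau Z$ slots have passed, so $\sum_iv_i\le(m+1)\tau Z$.

The average score is thus at most $2$, and the scores in $I$ sum to at most $2(m+1)$. It follows that
\[
\sum_{i\in I}\delta_i\le8(m+1)\epsilon,\qquad v_i\le2(m+1)^2\tau\quad(i\in I).
\]
By Lemma~\ref{lem:test}, the excess is at least $B\epsilon$. Hence the loop ends within $\tau Z$ slots.

During the loop, $S^*$ loses no more than a uniform transversal. Afterwards it has no loss, because $W\ge s^*$. The regret relative to $S^*$ is therefore at least $B\epsilon\tau Z$.

Finally, we choose $\tau$ so that $S^o=S^*$. Line 5 requires $2^{l_i}\le1/\epsilon$, so $u_i\le\tau(1+\log_2(1/\epsilon))$ at all times. Also $v_i\le2(m+1)^2\tau+1$. Since $K\le q^m$, we have $\log_2(1/\epsilon)=O(mq)$. So, for a constant $c_2\ge2$, every service receives less than $c_2m^2\tau qs^*$ in total during the loop.

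Let $\tau=\lfloor T/(c_2m^2Z)\rfloor$, which is at least $1$ if $c\le1/c_2$. At least $T/2$ slots follow the loop. In them, each service of $S^*$ receives at least $TW/(2Z)\ge c_2m^2\tau qs^*$. Thus $S^o=S^*$, and $Reg\ge B\epsilon T/(2c_2m^2)$, which implies the claim.
\end{IEEEproof}

\section{Randomized Algorithm with $K$ Sample Paths}
\label{sec:upper}

We now allow all $C$ and $d_n$ of Section~\ref{sec:model}. Constants in $O(\cdot)$ are absolute. Let
\[
\LL=\ln(4NK),\quad\rho=N/Z,\quad\bar q=\min\{1+dW/B,\rho\}.
\]

\subsection{Replacing a Distribution by Few Caches}

By \eqref{eq:slice}, it suffices to control the functions $(1-a(S))_+$ for $a\in[0,1]^N$. We cut them into ramps $R_{\theta,\gamma}(x)=\min\{\gamma,(\theta-x)_+\}$. Define
\[
M_\gamma=\gamma^2+\sum_n\min\{a_n,\gamma^2\}.
\]
The next lemma uses chaining over randomly sparsified vectors, a method that goes back to Maurey; see \cite{rv}. We write $\hat\E$ for the average over a list of caches.

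\begin{lemma}\label{lem:sample}
For every distribution $P$ on caches and $1\le k\le K$, there is a list of $k$ caches with the following property. Let $a\in[0,1]^N$, let $\gamma\in[1/k,1]$ be a power of two, and let $\theta\in(0,1]$ be a multiple of $\gamma$. With $Q=P(a(S)<\theta+\gamma/2)$,
\begin{equation}
(\hat\E-\E_P)R_{\theta,\gamma}(a(S))\le O\Big(\LL^2\sqrt{\tfrac{M_\gamma Q}k}+\LL^3\tfrac{M_\gamma}{\gamma k}\Big).
\label{eq:local}
\end{equation}
The left side is also at most $O(\LL^2\sqrt{M_\gamma/k})$.
\end{lemma}

\begin{IEEEproof}
The functions used below are specified by finitely many integers. Fix a prefix-free encoding of them, and draw $k$ independent caches from $P$. Bernstein's inequality and a union bound weighted by code length show that some outcome satisfies
\begin{equation}
(\hat\E-\E_P)\psi\le O\Big(\sqrt{w\,\E_P\psi^2/k}+w\|\psi\|_\infty/k\Big)
\label{eq:code}
\end{equation}
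for every $\psi$ with a code of $w$ bits. Fix this list, and then fix $a,\gamma,\theta$. Put $M=M_\gamma$ and
\[
\bar Q=Q+\frac{\LL^2M}{\gamma^2k},\qquad H=\LL\sqrt{\frac{M\bar Q}k},\qquad h^*=\frac H{\bar Q}.
\]
Since $M\ge\gamma^2$, we have $\bar Q\ge Q+1/k$, $H\ge\gamma/k$ and $\gamma/\sqrt{2k}\le h^*\le\gamma$. Let $h_j=2^{-j}\gamma/8$, and let $J$ be the first $j\ge0$ with $h_j\le h^*$. Then $h_J\ge h^*/8$ and $J=O(\LL)$.

For $j\le J$, let $\omega_j=h_j^2/\lceil c_0\LL\rceil$ for a large constant $c_0$. Round each $a_n$ independently and without bias to a neighboring multiple of $\omega_j$, obtaining $a^j$. Call $a^j$ \emph{accurate} on $S$ if $\min\{3,a^j(S)\}$ and $\min\{3,a(S)\}$ differ by at most $h_j$.

The rounding errors on $S$ are bounded by $\omega_j$ and have total variance at most $\omega_ja(S)$. Apply Bernstein's inequality with deviation $h_j$ if $a(S)\le4$, and with deviation $a(S)/4$ otherwise. It shows that accuracy on $S$ fails with probability at most $1/(10k)$. The expected support size of $a^j$ is at most $M/\omega_j$. By Markov's inequality, we can fix $a^j$ so that:
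\begin{itemize}
\item it has at most $3M/\omega_j$ nonzero entries;
\item it is accurate on all $k$ listed caches;
\item it is inaccurate with $P$-probability at most $1/k$.
\end{itemize}

Let $\phi_j(S)=R_{\theta,\gamma}(a^j(S))$ and $\phi_{-1}=0$. Let $\psi_j$ be $\phi_j-\phi_{j-1}$ clipped to $[-8h_j,8h_j]$. Where the vectors involved are accurate, clipping has no effect, and $\psi_j=0$ unless $a(S)<\theta+h_0$. Hence $\E_P\psi_j^2=O(h_j^2\bar Q)$, and clipping changes the $P$-mean by at most $2\gamma/k$.

Each nonzero entry takes $O(\LL)$ bits, so $\psi_j$ has a code of $O(\LL^2M/h_j^2)$ bits. Now \eqref{eq:code} and $h_j\ge h^*/8$ give
\[
(\hat\E-\E_P)(\phi_j-\phi_{j-1})\le O(H).
\]

Where $a^J$ is accurate, the remainder $R_{\theta,\gamma}(a(S))-\phi_J(S)$ is at most $h_J$ in absolute value, and it vanishes unless $a(S)<\theta+h_0$. On the list, this event implies $\chi(S)=1$, where $\chi$ is the indicator of $a^0(S)<\theta+2h_0$. We have $\E_P\chi\le Q+1/k$, so \eqref{eq:code} gives $\hat\E\chi=O(\bar Q)$. The remainder thus contributes $O(h^*\bar Q+\gamma/k)=O(H)$.

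The total is $O(\LL H)$, which proves \eqref{eq:local}. For the last claim, note that the left side is at most $\gamma$ and that $\min\{\gamma,y\}\le\sqrt{\gamma y}$.
\end{IEEEproof}

Direct sampling gives the dependence on $W$. To obtain $N/Z$, we first replace a few services at random. This lowers the loss on exactly those requests for which the sampling error is large.

\begin{lemma}\label{lem:sparse}
For every distribution $p$ on caches of size $Z$ and $1\le k\le K$, there is a list of $k$ caches such that, for every admissible $\Lambda$,
\[
\hat\E F_\Lambda\ge\E_pF_\Lambda-O\big(B\LL^{7/2}\sqrt{\bar q/k}\big).
\]
\end{lemma}

\begin{IEEEproof}
When $b(u)>0$, the integrand of \eqref{eq:slice} equals $b(u)\min\{1,a(S)\}$ for some $a\in[0,1]^N$ with $\|a\|_1\le W/b(u)$. Apply Lemma~\ref{lem:sample} with $P=p$ and $\theta=\gamma=1$. By Cauchy--Schwarz, $\int_0^d\sqrt{b(b+W)}\,du\le B\sqrt{1+dW/B}$. This proves the lemma when $\bar q=1+dW/B$.

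For $\bar q=\rho$, let $\delta_0=\LL^{7/2}\sqrt{\rho/k}$. We may assume $\delta_0\le1/2$. It suffices to find a list such that, for all $a\in[0,1]^N$,
\begin{equation}
\hat\E(1-a(S))_+\le\E_p(1-a(S))_++O(\delta_0).
\label{eq:goal}
\end{equation}

\emph{Perturbation.} Let $r=\lceil\delta_0Z\rceil$, $\xi=\min\{1,\delta_0Z\}$ and $\delta=\xi r/Z\in[\delta_0,2\delta_0]$. Draw $S$ from $p$, and delete $r$ uniformly chosen members to get $S^-$. Let $U$ be an independent uniform set of $r$ services. Let $P$ be the law of the cache that equals $S^-\cup U$ with probability $\xi$ and $S$ otherwise. Take the list that Lemma~\ref{lem:sample} gives for $P$.

Fix $a$, and put $X=a(S^-)$ and $Y=a(U\setminus S^-)$. By concavity, $\E\min\{1,X\}\ge(1-r/Z)\E_p\min\{1,a(S)\}$. Therefore
\begin{equation}
\E_P(1-a(S))_+\le\E_p(1-a(S))_++\delta-\Gamma,
\label{eq:gain}
\end{equation}
where $\Gamma=\xi\,\E\min\{Y,(1-X)_+\}$.

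\emph{The added weight.} Let $A=16\LL$ and $\mu_\gamma=rM_\gamma/N$. Let $Y_\gamma\le Y$ be the sum of $\min\{a_n,\gamma^2\}$ over $U\setminus S^-$. Suppose $M_\gamma\ge6$, and condition on any $S^-$ with $X\le2$. The mean $y$ of $Y_\gamma$ lies between $r(M_\gamma-3)/N\ge\mu_\gamma/2$ and $\mu_\gamma$. We need two facts.

(i) If $\mu_\gamma\ge A\gamma$, then $\xi=1$, and $Y\ge2\gamma$ except with probability $1/k$. Indeed, $\mu_\gamma\le2r\gamma$ forces $r>1$. The Chernoff bound, valid for sampling without replacement \cite{hoeffding}, gives $\Pr(Y_\gamma<A\gamma/4)\le e^{-A/16}$.

(ii) If $\mu_\gamma\le2A\gamma$, then $\E\min\{Y,\gamma/2\}\ge\mu_\gamma/(14A)$. Indeed, $\E Y_\gamma^2\le y^2+\gamma^2y$, and Cauchy--Schwarz gives
\[
\E\min\{Y,\tfrac\gamma2\}\ge\frac\gamma2\,\E\frac{Y_\gamma}{\gamma/2+Y_\gamma}\ge\frac{(\gamma/2)\,y}{\gamma/2+y+\gamma^2}\ge\frac y{7A}.
\]

\emph{Case $\mu_1\ge A$.} Scale $a$ down until $\mu_1=A$, which can only increase the left side of \eqref{eq:goal}. Then $6\le M_1=AN/r\le A\rho/\delta$. By (i), $P(a(S)<3/2)\le1/k$. So \eqref{eq:local} bounds the left side of \eqref{eq:goal} by $O(\LL^4\rho/(\delta k))=O(\delta_0)$.

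\emph{Case $\mu_1<A$.} Among the powers of two in $[1/k,1/2]$, let $\gamma^*$ be the largest with $\mu_\gamma\ge A\gamma$. If there is none, let $\gamma^*$ be the smallest of these powers. For powers of two $\gamma\in[\gamma^*,1/2]$ we have $\mu_\gamma\le\mu_{2\gamma}<2A\gamma$, and hence $M_\gamma/\gamma\le2A\rho/\delta$. For $x\ge0$,
\[
(1-x)_+=R_{1,\gamma^*}(x)+\sum_{\gamma^*\le\gamma\le1/2}R_{1-\gamma,\gamma}(x).
\]
We bound the sampling error of each of these $O(\LL)$ ramps.

A ramp with $M_\gamma<6$ has error $O(\LL^2/\sqrt k)$. If $\mu_{\gamma^*}<A\gamma^*$, the first ramp has error at most $\gamma^*\le2/k$.

For every other ramp, the probability $Q$ in Lemma~\ref{lem:sample} is at most $Q_\gamma+1/k$, where $Q_\gamma=\Pr(X<1-\gamma/2)$. For $R_{1-\gamma,\gamma}$, this holds because the perturbed cache contains $S^-$. For the first ramp, it follows from (i). By (ii),
\[
\Gamma\ge\frac{\xi Q_\gamma\mu_\gamma}{14A}=\frac{\delta M_\gamma Q_\gamma}{14A\rho}.
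\]
Substitute these bounds in \eqref{eq:local}, whose second term absorbs the extra $1/k$. The errors sum to
\[
O\Big(\LL^{7/2}\sqrt{\frac{\rho\Gamma}{\delta k}}+\frac{\LL^5\rho}{\delta k}+\frac{\LL^3}{\sqrt k}\Big)=O\big(\sqrt{\delta_0\Gamma}+\delta_0\big).
\]
This is at most $\Gamma+O(\delta_0)$. Adding \eqref{eq:gain} proves \eqref{eq:goal}.
\end{IEEEproof}

\subsection{Randomized Algorithm}

We track the exponential weights distribution on caches of size $Z$,
\[
p_t(S)\propto\exp\Big(\frac\eta B\sum_{s<t}F_{\Lambda_s}(S)\Big),
\]
where $\eta$ is an integer power of two. Applying Lemma~\ref{lem:sparse} in every slot could incur a linear installation cost. Instead, we split the paths into groups and rebuild small groups more often than large ones, much as in dynamic data structures \cite{bentley}.

Rounding $K$ down, assume $K=2^J$ with $J\ge1$. Group $j\in\{1,\dots,J\}$ has $K2^{-j}$ paths, and the one remaining path keeps an empty cache. Let $w_j=1-2^{-j}$ and $n_j=\max\{1,2^{-j-1}/\eta\}$. Since $w_0=0$, the second term in line 6 of Algorithm~\ref{alg:paths} is absent for $j=1$.

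\begin{algorithm}
\caption{Caching with layered sample paths}
\label{alg:paths}
\begin{algorithmic}[1]
\STATE Draw one of the $K$ paths uniformly
\FOR{$t=1,\dots,T$}
\FOR{$j=1,\dots,J$}
\IF{$n_j$ divides $t-1$}
\STATE $t_j\gets t$
\STATE $\nu_j\gets2^j(w_jp_{t_j}-w_{j-1}p_{t_{j-1}})$
\STATE Give group $j$ a list of $K2^{-j}$ caches that satisfies Lemma~\ref{lem:sparse} for $\nu_j$, chosen by a fixed rule
\ENDIF
\ENDFOR
\STATE Use the cache of the drawn path and route optimally
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
For $K\ge2$ and a suitable $\eta$, Algorithm~\ref{alg:paths} is a $K$-path policy such that, on every request sequence,
\begin{multline*}
Reg^*\le O\Big(BT\LL^{7/2}\sqrt{\bar q/K}\\
+\sqrt{BZ(B+\beta Z\log K)\,T\ln N}+\beta Z\Big).
\end{multline*}
\end{theorem}

\begin{IEEEproof}
We first check that $\nu_j$ is a distribution. Its total mass is one, and $\nu_1=p_{t_1}$. Since $0\le F_\Lambda\le B$, we have $p_t\ge e^{-\eta(t-s)}p_s$ for $t\ge s$. For $j\ge2$,
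\[
0\le\eta(t_j-t_{j-1})\le\eta(n_{j-1}-1)\le2^{-j}.
\]
Thus $w_jp_{t_j}\ge(1-2^{-j})^2p_{t_{j-1}}\ge w_{j-1}p_{t_{j-1}}$, so $\nu_j\ge0$.

Because $n_j$ divides $n_{j-1}$, group $j$ is rebuilt whenever group $j-1$ is. The formula in line 6 therefore holds in every slot. It telescopes to
\[
\sum_j2^{-j}\nu_j=w_Jp_{t_J}\ge(1-2/K)\,p_t.
\]
By Lemma~\ref{lem:sparse}, the expected saving in slot $t$ falls short of $\E_{p_t}F_{\Lambda_t}$ by at most
\[
\frac{2B}K+\sum_j2^{-j}\,O\Big(B\LL^{7/2}\sqrt{2^j\bar q/K}\Big),
\]
which is $O(B\LL^{7/2}\sqrt{\bar q/K})$.

Exponential weights on $n$ experts with gains in $[0,1]$ has regret at most $\ln n/\eta+\eta T/8$ \cite[Thm.~2.2]{cbl}. Here this contributes at most $BZ\ln N/\eta+B\eta T/8$.

Rebuilding a path costs at most $\beta Z$. The expected installation cost is therefore at most
\[
\beta Z\sum_j2^{-j}\lceil T/n_j\rceil\le\beta Z(1+2\eta JT).
\]
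Choosing $\eta$ within a factor of two of the minimizer of these terms completes the proof.
\end{IEEEproof}

The algorithm stores $\binom NZ$ weights, so it establishes attainability but is not efficient. When $q\ge2$, the ratio $\bar q/q$ is bounded in terms of $C$ and $d$. The two theorems therefore match.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lower}, the minimax regret per slot, as $T\to\infty$, is $\sqrt{q/K}$ up to powers of $\log(NK)$ and constants depending on $C$ and $d$. This holds for $K$-path and $K$-sparse policies, for $Reg$ and $Reg^*$, and for every fixed $\beta\ge0$.
\end{corollary}

Finally, queueing is the cause of the square root. Suppose that $C$ is constant, so that $F_\Lambda$ is linear and at most $dW$. Given marginals $x_n$, list $\lfloor kx_n\rfloor$ consecutive copies of each service and deal them cyclically to $k$ caches. Each cache gets at most $Z$ services, all distinct, and the saving drops by at most $dW/k$. Use this in place of Lemma~\ref{lem:sparse}, with $dW$ in place of $B$. The linear term of Theorem~\ref{thm:upper} then becomes $O(TdW\log K/K)$.

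\section{Conclusion}
\label{sec:end}

For smooth queueing latencies, equal forwarding latencies, real-valued rates and $2\le q\le K\le q^{Z-1}/8$, the best regret per slot with $K$ deterministic sample paths is $\tilde\Theta(\sqrt{q/K})$. In this range, no such rounding can retain the sublinear regret of the fractional algorithm in \cite{fan21}, and unequal path probabilities do not help. We leave open the exact logarithmic factors, the rate for larger $K$, and a matching lower bound for integer request counts.

\end{document}
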